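# Return Gaps and the Hardness of PbRL: Regret Bounds without the Link Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *preference-based reinforcement learning* (PbRL) with stochastic transitions, a known link function, and one comparison per episode against any stored trajectory. General regret bounds for this problem scale with the inverse of the link's smallest slope, which is exponential in the horizon $H$ under the Bradley–Terry model. We replace this constant by the *gap cost*, an explicit functional of the law of a policy's return. Under realizability and completeness, our algorithm, *Anchored Rank Optimism* (ARO), has regret at most the largest gap cost of a candidate policy, times a polynomial in $H$, an eluder dimension, the log-covering number and $\log T$. We also prove a lower bound for small perturbations of every return law on $[1,H-2]$, at every number of episodes $T$. For Bradley–Terry, the two bounds match up to the polynomial factor. As consequences, unimodal returns incur no exponential cost, and heavy tails change the exponent of $T$ at long horizons. For value functions of span at most one and large $T$, the Bradley–Terry minimax regret is $\exp\big(\tfrac12(3\pi^2H/32)^{1/3}\big)\sqrt T$ up to polynomial factors. Our guarantees are statistical; ARO is not claimed to be computationally efficient.

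## 1. Introduction

Comparisons between trajectories are a standard training signal when rewards are hard to specify (Christiano et al., 2017). A comparison reveals little about the margin between two very different trajectories, because the better one almost always wins. An agent in a stochastic environment needs these margins, since it must weigh lucky outcomes against unlucky ones.

Existing theory accounts for this difficulty through one number, the smallest slope $\kappa$ of the link. For example, Mao et al. (2026) prove a $\sqrt T$ regret bound with general function approximation that contains the factor $1/\kappa$. This factor is at least $e^H$ for the Bradley–Terry (BT) link and $e^{H^2/2}$ for the Thurstone link. It also ignores the environment: a deterministic task and an all-or-nothing lottery receive the same bound. This leads to the question:

*Which property of an environment determines the price of learning from preferences, and how large is that price?*

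Our answer concerns *gaps in the return distribution*. Consider an interval of return values, and let $q$ be the probability that a policy's return falls inside it. Let $\mathsf w$ be the smaller of the probabilities on its two sides. Let $I$ be the expected Fisher information from comparing the return with the far end of the interval. Over $T$ episodes, the interval costs

$$\mathsf w\cdot\min\{n,\sqrt{n/I}\},\qquad n=\min\{T,1/q\}.$$

The *gap cost* is the supremum of this quantity over all intervals (Definition 2.6). ARO attains it, up to a polynomial factor, without knowing any return law. It has three main components:

- **Anchors.** It stores a small, growing set of trajectories and compares each new trajectory with a random member.
- **Certified coverage.** A trajectory becomes an anchor unless all plausible hypotheses agree that its return is close to that of one existing anchor.
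- **Rank optimism.** It selects the hypothesis whose optimal value ranks highest among the anchors. Margins that do not affect this rank need not be learned.

Theorem 4.1 gives the upper bound, and Theorem 4.2 gives the lower bound. Together they yield the following rates, up to polynomial factors.

| Condition | Link | Minimax regret |
|---|---|---|
| Deterministic returns or unimodal return densities | BT, Thurstone | $\sqrt T$ |
| Return tails $e^{-\lambda x}$, with $H\ge\log T+3$ | BT | $T^{\max\{1/2,1-\lambda\}+o(1)}$ |
| Return tails $e^{-\lambda x^2/2}$, with $H\ge\log T+3$ | Thurstone | $T^{\max\{1/2,1-\lambda\}+o(1)}$ |
| Value span at most 1, with $T\ge e^{2H}$ | BT | $\exp\big(\frac12(3\pi^2H/32)^{1/3}\big)\sqrt T$ |
| Value span at most 1, with $T\ge e^{2H}$ | Thurstone | $\exp\big(\frac{\pi}{8\sqrt2}\sqrt H+O(H^{1/4})\big)\sqrt T$ |

In the last two rows, comparing only consecutive trajectories costs at least the square of the exponential factor.

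### 1.1. Related Works

The closest works are Mao et al. (2026), Chen et al. (2025b) and Ben Yahmed et al. (2026).

From Mao et al. we take the interaction protocol, the reward-free backup class and the dual episodic eluder dimension (DEED). Their algorithm compares consecutive trajectories. Their bound, like those of Wang et al. (2023) and Chen et al. (2025a), depends on the worst slope of the link.

Chen et al. (2025b) remove the exponential dependence on the reward range in the prompt–response model, answering a question of Xie et al. (2024). For dueling bandits with general reward classes, Ben Yahmed et al. confine the link constant to a lower-order term; see also Zhang et al. (2026). In these models the learner chooses the objects being compared. Theorem 4.2 shows that with stochastic transitions, the link's tail can enter the leading term.

Liu et al. (2026) prove exponential lower bounds for binary feedback on individual trajectory segments, where there is no comparator to choose. Connectivity of the comparison graph is known to govern ranking with finitely many items (Shah et al., 2016; Hendrickx et al., 2019). The gap cost plays a similar role when the items are random outcomes of policies that must be discovered. It has the form of a modulus of continuity in the sense of Donoho & Liu (1991).

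## 2. Preliminaries

**MDPs** We consider an episodic MDP with horizon $H$, fixed initial state $s_1$, unknown kernels $P_h$ and unknown mean rewards $r_h\in[0,1]$. A trajectory $\tau=(s_h,a_h)_{h\le H}$ has return $R^\star(\tau)=\sum_hr_h(s_h,a_h)$. We write $J(\pi)$ for the expected return, $J^\star$ for its maximum and $Q^\star$ for the optimal action-value function.

For $Q=(Q_h)_{h\le H}$, let $\pi_Q$ be its greedy policy, with fixed tie-breaking. Set

$$V^Q_h(s)=\max_aQ_h(s,a),\qquad V^Q_{H+1}=0,\qquad (P^\star Q)_h(s,a)=\mathbb E[V^Q_{h+1}(s_{h+1})\mid s,a].$$

**PbRL** In round $t$ the agent executes $\pi^t$ and observes $\tau^t$. If $t\ge2$, it then chooses an executed trajectory $u^t$ and receives a label

$$\hat p^t\sim\mathrm{Bern}\big(p(R^\star(\tau^t)-R^\star(u^t))\big).$$

The regret is $\mathrm{Regret}_T=\sum_{t\le T}(J^\star-J(\pi^t))$.

**Assumption 2.1** (Link). The link $p:\mathbb R\to[0,1]$ is known and 1-Lipschitz. There is a nonincreasing $\varphi:[0,\infty)\to[0,1]$ with $\varphi(23)>0$ such that $\psi=\arcsin\sqrt p$ satisfies

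$$\psi(b)-\psi(a)\ge\int_a^b\varphi(|x|)\,dx\qquad\text{for all }a\le b.$$

We set $\varphi(x)=\varphi(0)$ for $x<0$. For lower bounds, we require the link to be *tight*: for some constant $K$,

$$\mathrm{KL}\big(\mathrm{Bern}(p(x))\,\|\,\mathrm{Bern}(p(x'))\big)\le K(x-x')^2\varphi(|x|-4)^2\quad\text{whenever }|x-x'|\le1.$$

The notation $\lesssim$ hides constants that depend only on the link.

*Remark 2.2.* The Fisher information of a comparison is $4\psi'^2$.

- For BT, $\psi'(x)=1/(4\cosh(x/2))$, so we take $\varphi(x)=e^{-x/2}/4$. Tightness follows from $\mathrm{KL}\le\frac12(x-x')^2e^{1-|x|}$.
- For Thurstone, $p$ is the normal distribution function and $p(1-p)\le\frac12e^{-x^2/2}$, so we take $\varphi(x)=e^{-x^2/4}/4$. The $\chi^2$ bound and Mills' ratio give $\mathrm{KL}\lesssim(x-x')^2(|x|+2)e^{-x^2/2+3|x|}$, so this link is also tight.

Assumption 2.1 also allows links that saturate completely, for which $\kappa=0$.

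**Function Approximation** We are given classes $\mathcal Q$ and $\widetilde{\mathcal Q}$ of $H$-tuples of state–action functions with values in $[0,H]$.

**Assumption 2.3** (Realizability and completeness). $Q^\star\in\mathcal Q$, and $P^\star Q\in\widetilde{\mathcal Q}$ for every $Q\in\mathcal Q$.

A hypothesis $f=(Q,\widetilde Q)\in\mathcal F:=\mathcal Q\times\widetilde{\mathcal Q}$ predicts the return

$$R_f(\tau)=\sum_h(Q_h-\widetilde Q_h)(s_h,a_h)\in[-H^2,H^2].$$

The hypothesis $f^\star=(Q^\star,P^\star Q^\star)$ predicts $R^\star$. Let $N$ be the sup-norm covering number of $\mathcal F$ at scale $1/(HT^2)$, with arbitrary $[0,H]$-valued centers.

**Definition 2.4** (DEED). Let $\mathcal E=\{R_f-R_{f'}:f,f'\in\mathcal F\}$. Define

$$D=1+\sup_{\tau_0,\dots,\tau_{2T}}\ \sum_{k=1}^{2T}\ \sup_{e\in\mathcal E}\frac{(e(\tau_k)-e(\tau_{k-1}))^2}{H^4+\sum_{i<k}(e(\tau_i)-e(\tau_{i-1}))^2}.$$

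*Remark 2.5.* This is the measure of Mao et al., applied to a larger class that includes the backups. No separate return class is needed. In $d$-dimensional linear MDPs, both $D$ and $\log N$ are $\widetilde O(dH)$ (Section B.3).

**Definition 2.6** (Gap cost). Let $X$ be a bounded random variable and $r\in\mathbb R$. A *gap* is any pair $c\le c'$. Its mass, stake and information are

$$q=\mathbb P(c<X<c'),\qquad \mathsf w=\min\{\mathbb P(X\le c),\mathbb P(X\ge c')\},$$

$$I_r=\mathbb E\,\varphi\big(\max\{X-c,\,c'-X\}+r\big)^2.$$

With $n=\min\{T,1/q\}$ and $1/0=\infty$, define

$$\mathrm{Gap}^r_T(X)=\sup_{c\le c'}\ \mathsf w\cdot\min\{n,\sqrt{n/I_r}\}.$$

*Remark 2.7* (Intuition). For about $n$ episodes, no trajectory lands in the gap. During that time its width can be learned only to accuracy $\min\{1,(nI_r)^{-1/2}\}$, and this error affects a fraction $\mathsf w$ of the outcomes.

Taking $c=c'$ at a median gives $\mathrm{Gap}^r_T\ge\sqrt T/2$. Under BT, a bounded change of $r$ changes the gap cost by a constant factor. A fair lottery between $0$ and $H$ has BT gap cost of order $\min\{T,e^{H/2}\sqrt T\}$.

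For $Q\in\mathcal Q$ and $\tau\sim\pi_Q$, define the *true return* $Y_Q=R^\star(\tau)$ and the *implied return*

$$X_Q=R_{(Q,P^\star Q)}(\tau)=V_1^Q(s_1)+\sum_{h=1}^H\big[V^Q_{h+1}(s_{h+1})-(P^\star Q)_h(s_h,a_h)\big].\tag{1}$$

Then $\mathbb EY_Q=J(\pi_Q)$ and $\mathbb EX_Q=V_1^Q(s_1)$.

## 3. Challenges in PbRL without the Link Constant

Two steps of the usual analysis fail when the link may saturate. We describe them here and give the proofs in Section A.

### 3.1. Generalization under Saturation

DEED controls errors in return differences, whereas the likelihood controls errors after the link is applied. Converting between them normally costs $1/\kappa$. The conversion is cheap for two trajectories with similar returns, but the learner does not know which trajectories these are.

**Our Approach** Among many anchors, a $1/H$ fraction have returns in the same unit interval. Random comparisons among anchors therefore include many informative pairs. DEED limits how long this group can remain uncertain.

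**Lemma 3.1** (Adapted from Lemmas A.6 and A.7). *Under Assumptions 2.1 and 2.3, with high probability, the number of anchors and the total squared on-policy comparison error are polynomial in $H$, $D$, $\log N$ and $\log T$.*

### 3.2. Optimism on an Uncalibrated Scale

Preferences identify returns only up to a constant, so optimism is usually applied to $V_1^Q(s_1)-R_f(u)$ for a reference trajectory $u$. If $u$ is far from the policy's outcomes, this objective favors errors in a margin that is both hard to learn and irrelevant.

We use a rank instead. For a value $v$ and anchor values $x=(x_u)_u$, define

$$\mathrm{rk}(v;x)=\sum_u\mathrm{clip}_{[-7,7]}(v-x_u)+\min\Big\{\frac{(d^--6)_+}{4H^2},\frac{(d^+-6)_+}{2}\Big\}.\tag{2}$$

Here $d^-$ and $d^+$ are the distances from $v$ to the nearest anchor value weakly below and weakly above it. The second term is zero if either side has no anchor. It keeps the rank increasing inside long gaps between anchors.

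**Lemma 3.2** (Adapted from Lemma A.8). *Suppose a hypothesis has on-policy comparison error at most $\eta$, where $\eta\ge1/T$. Then the predicted and true ranks of its policy's value differ by at most a polynomial factor times $\eta\min\{\mathrm{Gap}^{21}_T(X_Q),\mathrm{Gap}^{21}_T(Y_Q)\}$.*

### 3.3. Previous Solutions

**Reference Trajectories** Wang et al. (2023) query against a fixed reference when a confidence interval is wide. Our coverage test uses the same kind of trigger, but it enlarges the reference set. Chen et al. (2025b) improve their reference in stages. A single good reference is insufficient here, because one policy may produce widely separated returns.

**Localization** Faury et al. (2020) and Bakhtiari et al. (2026) exploit the local curvature of the link. We use only its slope near zero to obtain generalization. Its tail enters afterwards, through a one-dimensional argument.

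## 4. Algorithm

Let $\ell_t(f)$ be the log-likelihood of the labels before round $t$ under $R_f$. Define the backup loss

$$\mathcal L_{t,h}(\widetilde Q,Q)=\sum_{i<t}\big(\widetilde Q_h(s_h^i,a_h^i)-V^Q_{h+1}(s^i_{h+1})\big)^2.$$

The confidence set $\mathcal C_t$ consists of all $f=(Q,\widetilde Q)$ such that

$$\ell_t(f)\ge\sup_{f'\in\mathcal F}\ell_t(f')-\beta,\qquad \mathcal L_{t,h}(\widetilde Q,Q)\le\inf_{\widetilde Q'\in\widetilde{\mathcal Q}}\mathcal L_{t,h}(\widetilde Q',Q)+H^2\beta\quad\text{for all }h.$$

---

**Algorithm 1** Anchored Rank Optimism (ARO)

1. Execute any policy, observe $\tau^1$, and set $U_2=\{\tau^1\}$. Repeat lines 2–5 for $t=2,\dots,T$.
2. Choose $f^t=(Q^t,\widetilde Q^t)\in\mathcal C_t$ maximizing $\mathrm{rk}\big(V_1^Q(s_1);(R_f(u))_{u\in U_t}\big)$.
3. Execute $\pi^t=\pi_{Q^t}$ and observe $\tau^t$.
4. Draw $u^t$ uniformly from $U_t$ and query the pair $(\tau^t,u^t)$.
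5. If some $w\in U_t$ satisfies $|R_f(\tau^t)-R_f(w)|\le2$ for all $f\in\mathcal C_t$, call the round *covered*, choose one such $w$ as its *parent*, and set $U_{t+1}=U_t$. Otherwise set $U_{t+1}=U_t\cup\{\tau^t\}$.

---

**Lines 2–3** Values and rewards are selected jointly, as in Chen et al. (2025a). The backup constraint follows Jin et al. (2021) and Mao et al. (2026). A $1/T$-approximate maximizer suffices. If $\mathcal C_t$ is empty, any hypothesis may be used.

**Lines 4–5** Each episode uses one comparison. The algorithm needs neither $\varphi$, nor $D$, nor any information about the return laws.

**Theorem 4.1** (Upper bound). *Suppose Assumptions 2.1 and 2.3 hold. Take $\beta=C_0\log(2NHT/\delta)$ for a large absolute constant $C_0$. With probability at least $1-\delta$, ARO satisfies*

$$\mathrm{Regret}_T\lesssim(H^6D\beta)^7\ \sup_{Q\in\mathcal Q}\ \min\big\{\mathrm{Gap}_T^{21}(X_Q),\ \mathrm{Gap}_T^{21}(Y_Q)\big\}.$$

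A *unit perturbation* of a random variable is obtained by reweighting its probability space with a density in $[1/2,2]$ and moving each outcome by at most $1$. The space may first be enlarged.

**Theorem 4.2** (Lower bound). *Let the link be tight, let $X$ take values in $[1,H-2]$, and let $T\ge1$. There are two MDPs with the same kernel such that:*

- *every deterministic policy's return is a unit perturbation of $X$;*
- *both satisfy Assumption 2.3 with common classes for which $N\le4$ and $D\lesssim\log(eT)$;*
- *every algorithm has $\mathbb E\,\mathrm{Regret}_T\gtrsim\mathrm{Gap}_T^{-5}(X)/H$ on one of them.*

**Corollary 4.3** (Characterization for BT). *Fix any nonempty family $\mathcal M$ of laws on $[1,H-2]$, and let $d\ge C\log(eT)$ for a large constant $C$. Consider all BT problems satisfying Assumption 2.3 with $D,\log N\le d$, in which every $Y_Q$ is a unit perturbation of a member of $\mathcal M$. Their minimax expected regret equals $\sup_{X\in\mathcal M}\mathrm{Gap}_T^0(X)$, up to a factor polynomial in $H$ and $d$.*

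**Proposition 4.4** (Examples).

*(a) Under Assumption 2.1, if $Y\in[0,H]$ is constant or has a unimodal density, then $\mathrm{Gap}_T^{21}(Y)\lesssim\sqrt{HT}$.*

*(b) Take the BT or Thurstone link and fix $A,\lambda>0$. Suppose that for some $y$ and all $x\ge0$,*

$$\mathbb P(|Y-y|\ge x)\le A\varphi(x)^{2\lambda}.$$

*Then $\mathrm{Gap}_T^{21}(Y)\le T^{\max\{1/2,1-\lambda\}+o(1)}$. If $A\ge\varphi(1)^{-2\lambda}$ and $H\ge\log T+3$, some problems with these tails force expected regret $T^{\max\{1/2,1-\lambda\}-o(1)}/H$.*

Our last result evaluates the gap cost under a condition on value functions. Say that $Q$ has *unit span* if $|V^Q_h(s)-V^Q_h(s')|\le1$ for all $h,s,s'$. If $Q^\star$ is known to have unit span, we can delete all members of $\mathcal Q$ that do not. This preserves Assumption 2.3 and does not increase $D$ or $N$.

**Theorem 4.5** (Unit span). *Suppose Assumption 2.1 holds with $\varphi^2=e^{-\Phi}$. Let $\Phi$ be convex and strictly increasing on $[0,\infty)$, with right derivative at least $1$ at $1$. Define $L_H$ by*

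$$\int_0^{L_H}x^2\,d\Phi(x)=\frac{\pi^2H}{32}.$$

*(a) Suppose Assumption 2.3 holds and every $Q\in\mathcal Q$ has unit span. With probability at least $1-\delta$, for all $g\ge2$, ARO satisfies*

$$\mathrm{Regret}_T\lesssim(H^6D\beta)^7\Big(e^{\Phi(L_H+g+26)/2}\sqrt{HT}+e^{4H/g^2}\Big).$$

*(b) Suppose the link is tight and $H\ge10$. There are two tabular MDPs with unit-span $Q^\star$ such that every algorithm has, on one of them,*

$$\mathbb E\,\mathrm{Regret}_T\gtrsim H^{-2}\min\big\{T,\ e^{\Phi(L_H-7)/2}\sqrt T\big\}.$$

*(c) For algorithms that always compare $\tau^t$ with $\tau^{t-1}$, part (b) holds with $e^{\Phi(L_H-7)}$ in place of $e^{\Phi(L_H-7)/2}$.*

*Remark 4.6.* The link's information thus matters at distance $L_H$, rather than at distance $H$. For BT, $L_H=(3\pi^2H/32)^{1/3}$. For Thurstone, $L_H=(\pi^2H/8)^{1/4}$. Taking $g=2$ gives the last two rows of the table. Taking $g=\epsilon L_H$ shows that the BT exponent is already correct to a factor $1+\epsilon$ once $\log T\gtrsim H^{1/3}/\epsilon^2$.

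## 5. Limitations and Future Directions

First, the polynomial factor in Theorem 4.1 is large and has not been optimized. Our results do not settle the optimal power of $H$, including the conjecture in Remark 4.3 of Mao et al.

Second, the characterization is minimax around each return law. A particular MDP may be easier, for example because a suboptimal policy fills the gaps. For tight links other than BT, the two bounds also differ by a constant shift in the argument of $\varphi$.

Third, we assume a known link, exact realizability and completeness, and access to stored trajectories. Implementing rank optimism efficiently remains open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Bakhtiari, Ayoub, Robertson, Janz, Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
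- Berestycki, Berestycki, Schweinsberg (2014). Critical branching Brownian motion with absorption: survival probability. PTRF.
- Chen, Jia, Rakhlin, Xie (2025a). Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268.
- Chen, Chen, Sun, Zhang (2025b). Avoiding exp($R_{\max}$) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Christiano et al. (2017). Deep reinforcement learning from human preferences. NeurIPS.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. Annals of Statistics.
- Fang, Zeitouni (2010). Consistent minimal displacement of branching random walks. ECP.
- Faury, Abeille, Calauzènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. ICML.
- Hendrickx, Olshevsky, Saligrama (2019). Graph resistance and learning from pairwise comparisons. ICML.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. NeurIPS.
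- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Liu, Wang, Dalal, Mannor, Du (2026). Reinforcement learning with segment reward feedback under linear function approximation. arXiv:2610.08271.
- Mao, Fan, Zhang, Zhang (2026). Rethinking the hardness of PbRL: a provable general regret bound. ICML.
- Shah et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. JMLR.
- Wang, Liu, Jin (2023). Is RLHF more difficult than standard RL? NeurIPS.
- Xie et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Zhang, Li, Di, Zhang, Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

# A. Proofs for Section 4

## A.1. Helper Lemmas

A *point* is a pair $P=(x,y)$ consisting of a predicted and a true return. Its error is $e(P)=x-y$. For $P'=(x',y')$, define

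$$\mathrm{err}(P,P')=\min\{1,|e(P)-e(P')|\},$$

$$\mathrm{sep}(P,P')=\min_{\lambda\in[0,1]}|\lambda(x-x')+(1-\lambda)(y-y')|,$$

$$\mathsf k_r(P,P')=\varphi(\mathrm{sep}(P,P')+r)\,\mathrm{err}(P,P').$$

These quantities are symmetric in the two points and in the two coordinates. They do not change if a constant is added to all second coordinates. The function $\mathrm{err}$ obeys the triangle inequality. Also, $\mathrm{sep}(P,P')$ is the distance from $x$ to the segment joining $x'$ and $y'+e(P)$.

All returns lie in $[-H^2,H^2]$, so

$$|e(P)-e(P')|\le4H^2\,\mathrm{err}(P,P').\tag{3}$$

Given $f$, we identify a trajectory $\tau$ with the point $(R_f(\tau),R^\star(\tau))$.

**Lemma A.1.**

*(i) $\mathsf k_1(P,P')\le|\psi(x-x')-\psi(y-y')|$.*

*(ii) If $\mathrm{sep}(P,P')\le2$, then $\mathsf k_{r+3}(P,P'')\le\mathsf k_r(P,P')+\mathsf k_r(P',P'')$.*

*Proof.* (i) The segment joining $x-x'$ and $y-y'$ contains an interval of length $\mathrm{err}(P,P')$ on which the modulus is at most $\mathrm{sep}(P,P')+1$. Apply Assumption 2.1.

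(ii) If $\mathrm{err}(P,P')=1$, then $\mathsf k_r(P,P')\ge\varphi(r+2)$, which is at least the left side. Otherwise every convex combination of $x-x'$ and $y-y'$ has modulus at most $3$, so $\mathrm{sep}(P',P'')\le\mathrm{sep}(P,P'')+3$. Both weights on the right are then at least the weight on the left. The triangle inequality for $\mathrm{err}$ finishes the proof. ∎

**Lemma A.2** (Transfer through DEED). *Let $\tau_1,\dots,\tau_n$ be trajectories, with $n\le T$, and let $B\ge H^4$. For $2\le k\le n$, suppose $g_k$ is a member of $\mathcal E$ plus a constant, and $\sum_{i<k}g_k(\tau_i)^2\le B$. Then*

$$\sum_{k=2}^ng_k(\tau_k)^2\le20BD\log(eT).$$

*Proof.* Draw $j_k$ uniformly from $\{1,\dots,k-1\}$, and apply Definition 2.4 to the sequence $\tau_{j_2},\tau_2,\tau_{j_3},\tau_3,\dots$ Put

$$A_k=g_k(\tau_k)-g_k(\tau_{j_k}),\qquad B_k=H^4+4\sum_{i<k}g_k(\tau_i)^2+4\sum_{i=2}^kg_k(\tau_{j_i})^2.$$

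Each entry belongs to at most two increments, so $B_k$ bounds the denominator at the step from $\tau_{j_k}$ to $\tau_k$. Hence $\sum_kA_k^2/B_k\le D$ for every draw.

For $i\le k$ we have $\mathbb Eg_k(\tau_{j_i})^2\le B/(i-1)$, so $\mathbb EB_k\le9B\log(eT)$. Cauchy–Schwarz gives $(\mathbb EA_k)^2\le\mathbb E[A_k^2/B_k]\,\mathbb EB_k$. Finally, $g_k(\tau_k)^2\le2(\mathbb EA_k)^2+2B/(k-1)$. Sum over $k$. ∎

**Lemma A.3** (Shrinking an interval). *For any $X$, $a\le b$ and $s\ge0$, there is a gap with $c\le a+s$ and $c'\ge b-s$ such that*

$$q\le\mathbb P(a+s<X<b-s),\qquad\mathsf w\ge\tfrac12\min\{\mathbb P(X\le a+s),\mathbb P(X\ge b-s)\}.$$

*Proof.* If $b-a\ge2s$, take $(a+s,b-s)$. Otherwise let $c=c'$ be the point of $[b-s,a+s]$ nearest to a median of $X$. Then $q=0$. Each of $\mathbb P(X\le c)$ and $\mathbb P(X\ge c)$ is either at least $1/2$ or equal to the corresponding probability in the statement. ∎

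**Lemma A.4.** *The function $v\mapsto\mathrm{rk}(v;x)$ is continuous and nondecreasing. Its slope is at least $1/(4H^2)$ on $[\min_ux_u-7,\max_ux_u+7]$.*

*Proof.* The second term of (2) is continuous and has slope at least $-1/2$. Within distance $7$ of an anchor, the first term has slope at least $1$. At any other point between two anchors, $7\le d^\pm\le2H^2$, so the second term equals $(d^--6)/(4H^2)$. Outside the stated interval the rank is constant. ∎

## A.2. High Probability Events

The next lemma uses standard likelihood and least-squares arguments.

**Lemma A.5.** *With probability at least $1-\delta/2$, for all $t$ we have $f^\star\in\mathcal C_t$, and every $f=(Q,\widetilde Q)\in\mathcal C_t$ satisfies*

$$\sum_{2\le i<t}\frac1{|U_i|}\sum_{u\in U_i}\mathsf k_1(\tau^i,u)^2\lesssim\beta,\tag{4}$$

$$\sum_{i<t}\big(R_f-R_{(Q,P^\star Q)}\big)(\tau^i)^2\lesssim H^4\beta.\tag{5}$$

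*Proof.* **Likelihood.** Write $P_f$ for the label probabilities under $f$. For a cover center $f'$, let $\bar P=P_{f'}+4/T^2$. Every $f$ in its cell satisfies $P_f\le\bar P\le P_f+8/T^2$.

Let $A_i$ be the conditional expectation of $\sqrt{\bar P(\hat p^i)/P_{f^\star}(\hat p^i)}$, given the history and $\tau^i$. The product of these square roots, divided by $\prod_iA_i$, is a nonnegative martingale. By Ville's inequality, with probability $1-\delta/4$ it stays below $4N/\delta$ for all centers.

The Hellinger affinity of $\mathrm{Bern}(p(a))$ and $\mathrm{Bern}(p(b))$ is $\cos(\psi(a)-\psi(b))$. Since $\cos x\le1-x^2/3$ for $|x|\le\pi/2$, Lemma A.1(i) gives

$$\log A_i\le\frac4T-\frac1{3|U_i|}\sum_{u\in U_i}\mathsf k_1(\tau^i,u)^2.$$

Writing $S_t(f)$ for the left side of (4), we obtain

$$\ell_t(f)-\ell_t(f^\star)\le2\log(4N/\delta)+8-\tfrac23S_t(f)\qquad\text{for all }f,t.$$

This proves (4) and shows that $f^\star$ meets the likelihood constraint.

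**Backups.** Fix $h$ and a cover center $(Q,\widetilde Q)$. Put

$$d_i=(\widetilde Q-P^\star Q)_h(s^i_h,a^i_h),\qquad\xi_i=V^Q_{h+1}(s^i_{h+1})-(P^\star Q)_h(s^i_h,a^i_h).$$

Conditionally, $\xi_i$ is centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big(H^{-2}\sum_i(2d_i\xi_i-d_i^2/2)\big)$ is a supermartingale. Apply Ville's inequality and a union bound. Passing from a center to its cell changes the sums by $O(1)$. Thus, with probability $1-\delta/4$, for all $f,h,t$,

$$\mathcal L_{t,h}(\widetilde Q,Q)-\mathcal L_{t,h}(P^\star Q,Q)=\sum_{i<t}(d_i^2-2d_i\xi_i)\ge\tfrac12\sum_{i<t}d_i^2-H^2\beta.$$

Taking $Q=Q^\star$ shows that $f^\star$ meets the backup constraint. For $f\in\mathcal C_t$, completeness bounds the left side by $H^2\beta$, so $\sum_id_i^2\le4H^2\beta$. Cauchy–Schwarz over $h$ gives (5). ∎

We work on this event for the rest of the upper bound.

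## A.3. Boundedness of the Anchor Set

**Lemma A.6.** *The number of anchors is at most $m:=CH^6D\beta$, where $C\ge1$ depends only on the link.*

*Proof.* Let $n$ be the final number of anchors. Some unit interval contains the true returns of $n'\ge n/H$ of them. List these as $u_1,\dots,u_{n'}$ in order of creation. We may assume $n'\ge2$.

When $u_k$ was created, $u_{k-1}$ failed the test in line 5. Hence some $f$ in that round's confidence set has $|R_f(u_k)-R_f(u_{k-1})|>2$. The function $e_k=R_f-R^\star\in\mathcal E$ then satisfies $|e_k(u_k)-e_k(u_{k-1})|>1$.

Apply (4) to this $f$. Keep only the rounds that created $u_j$ for $j<k$, and the anchors $u_i$ with $i<j$. These pairs have $\mathrm{sep}\le1$, so (3) gives

$$\sum_{i<j<k}(e_k(u_i)-e_k(u_j))^2\lesssim nH^4\beta.$$

Let $\bar e$ be the mean of $e_k(u_1),\dots,e_k(u_{k-1})$. By the pairwise formula for a variance,

$$\sum_{2\le j<k}(e_k(u_j)-e_k(u_{j-1}))^2\le4\sum_{j<k}(e_k(u_j)-\bar e)^2\lesssim\frac{nH^4\beta}{k-1}.$$

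For $k>n'/2$, the right side is $O(H^5\beta)$. Each such $k$ therefore contributes $\Omega(1/(H^5\beta))$ to the DEED sum for $u_1,\dots,u_{n'}$. It follows that $n'\lesssim H^5D\beta$. ∎

## A.4. Boundedness of the On-Policy Error

In round $t$, identify trajectories with points using $f^t$, and write $u=(x_u,y_u)$ for each anchor. Define

$$Z^t=(X^t,Y^t)=\big(R_{(Q^t,P^\star Q^t)}(\tau^t),\,R^\star(\tau^t)\big).$$

Call the round a *miss* if $\min_{u\in U_t}|X^t-x_u|>3$ or $\min_{u\in U_t}|Y^t-y_u|>3$. Let

$$W_t=\max_{u\in U_t}\mathsf k_7(Z^t,u)^2+\mathbf 1\{\text{miss}\},\qquad\eta_t=\frac1T+\mathbb E[W_t\mid\text{history before round }t].$$

**Lemma A.7.** *Outside a further event of probability $\delta/2$, we have $\sum_{t\ge2}\eta_t\lesssim m^3\beta^2$.*

*Proof.* We bound three sources of error, using $\log(eT)\le\beta$.

**Backups.** Let $\zeta_t=R_{f^t}(\tau^t)-X^t$. By (5) and Lemma A.2,

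$$\sum_t\zeta_t^2\lesssim H^4D\beta^2\le m\beta.$$

**A trajectory and its parent.** Fix an anchor $w$, and let $\mathcal I_w$ be the set of rounds with parent $w$. Since $f^\star$ is always in the confidence set, $|R^\star(\tau^i)-R^\star(w)|\le2$ for $i\in\mathcal I_w$. Thus $\mathrm{sep}(\tau^i,w)\le2$ under every hypothesis. With $e_t=R_{f^t}-R^\star$, (3) and (4) give

$$\sum_{i\in\mathcal I_w,\ i<t}(e_t(\tau^i)-e_t(w))^2\lesssim H^4m\beta.$$

Apply Lemma A.2 to $\mathcal I_w$ with the functions $e_t-e_t(w)$. The first round contributes at most $1$, so

$$\sum_{t\in\mathcal I_w}\mathrm{err}(\tau^t,w)^2\lesssim H^4mD\beta^2\le m^2\beta.$$

**Two anchors.** Fix $w$ and $u$. Let $t$ be the $k$-th round of $\mathcal I_w$ in which $u$ is already an anchor. For each of the $k-1$ earlier such rounds $i$, Lemma A.1(ii) gives, under $f^t$,

$$\mathsf k_4(w,u)\le\mathsf k_1(\tau^i,w)+\mathsf k_1(\tau^i,u).$$

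By (4), $(k-1)\mathsf k_4(w,u)^2\lesssim m\beta$. The sum of $\mathsf k_4(w,u)^2$ over these rounds is therefore $O(m\beta^2)$.

**Combining the bounds.** In a covered round with parent $w$, we have $\mathrm{sep}(Z^t,w)\le2$. Lemma A.1(ii) gives

$$\mathsf k_7(Z^t,u)\le|\zeta_t|+\mathrm{err}(\tau^t,w)+\mathsf k_4(w,u).$$

A covered round is a miss only if $|\zeta_t|>1$, and at most $m$ rounds are uncovered. Summing over $w$ and $u$ yields $\sum_tW_t\lesssim m^3\beta^2$.

Finally, let $\mathbb E_t$ denote expectation given the history. Since $W_t\in[0,2]$, we have $\mathbb E_te^{-W_t/2}\le e^{-\mathbb E_tW_t/4}$. Markov's inequality then gives $\sum_t\mathbb E_tW_t\le2\sum_tW_t+4\log(2/\delta)$ with probability $1-\delta/2$. ∎

## A.5. Rank Calibration

**Lemma A.8.** *Let $Z=(X,Y)$ be a random point, and fix a nonempty set of at most $m$ anchors $u=(x_u,y_u)$. Suppose all coordinates lie in $[-H^2,H^2]$. If $\eta\ge1/T$ and*

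$$\mathbb E\max_u\mathsf k_7(Z,u)^2\le\eta,\qquad\mathbb P\big(\min_u|X-x_u|>3\big)\le\eta,$$

*then*

$$|\mathrm{rk}(\mathbb EX;x)-\mathrm{rk}(\mathbb EY;y)|\lesssim m^2H^4\,\eta\,\mathrm{Gap}_T^{21}(X).$$

*Proof.* Put $v=\mathbb EX$, $\omega=\eta\,\mathrm{Gap}^{21}_T(X)$ and $\theta=136mH^4\omega$. Ranks have modulus at most $8m$, so we may assume $\theta\le1$.

Every gap with $q\le\eta$ has $n\ge1/\eta$. Definition 2.6 therefore gives

$$\mathsf w\min\{1,\sqrt{\eta/I_{21}}\}\le\omega\qquad\text{whenever }q\le\eta.\tag{6}$$

The degenerate gap at a median has $\mathsf w\ge1/2$ and $I_{21}\le\varphi(21)^2$. Since $\omega<1/2$, (6) implies $\eta\le\sqrt\eta/\varphi(21)\le2\omega$.

Call $X$ *near* if it is within $3$ of some $x_u$. Markov's inequality, applied to $H^2\pm X$, shows that each of $\{X\le v+1\}$ and $\{X\ge v-1\}$ has probability at least $1/(3H^2)$. Since $\eta\le1/(68H^4)$,

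$$\mathbb P(X\le v+1,\ X\text{ near})\ge\frac1{4H^2},\qquad\mathbb P(X\ge v-1,\ X\text{ near})\ge\frac1{4H^2}.\tag{7}$$

**Step 1: one interval.** Let $a\le b$, with no anchor value $x_u$ in $(a,b)$. Put

$$\mathsf s(a,b)=\min\{\mathbb P(X\le a+5),\mathbb P(X\ge b-5)\}.$$

Let $u,w$ be anchors such that $x_u\in[a-8,b+8]$, and such that the segment joining $x_w$ and $y_w+e(u)$ meets $[a-8,b+8]$. We claim that

$$\mathsf s(a,b)\,\mathrm{err}(u,w)\le4\omega.\tag{8}$$

Let $L=\max\{X-a,b-X\}$. Then $\mathrm{sep}(Z,u)\le L+8$. If $\mathrm{err}(Z,u)=1$, it follows that $\mathsf k_7(Z,u)\ge\varphi(L+15)$. Otherwise $|e(Z)-e(u)|<1$, so $\mathrm{sep}(Z,w)\le L+9$. In both cases,

$$\varphi(L+16)\,\mathrm{err}(u,w)\le\mathsf k_7(Z,u)+\mathsf k_7(Z,w).$$

Lemma A.3 with $s=5$ gives a gap with $q\le\eta$, $\mathsf w\ge\mathsf s(a,b)/2$ and $L\le\max\{X-c,c'-X\}+5$. Squaring the last display and taking expectations gives $I_{21}\,\mathrm{err}(u,w)^2\le4\eta$. Together with (6), this proves (8).

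**Step 2: the mean error.** Sort the anchors as $u_1,u_2,\dots$ by first coordinate. Let $c_j$ be the midpoint of $x_{u_j}$ and $x_{u_{j+1}}$. For real $z$, the anchor with index $1+\#\{j:c_j<z\}$ is a nearest anchor to $z$. Let $\hat u$ be this anchor for $z=X$, and let $o$ be this anchor for $z=v$.

If $X$ is near, then $\mathrm{sep}(Z,\hat u)\le3$. Hence

$$\mathbb E\,\mathrm{err}(Z,\hat u)\le\eta+\sqrt\eta/\varphi(10)\le4\omega.$$

We bound $\mathrm{err}(\hat u,o)$ along the sorted path from $o$ to $\hat u$. Fix $j$, and write $a=x_{u_j}$ and $b=x_{u_{j+1}}$. Suppose $v\le c_j$; the other case is symmetric. The path uses edge $j$ only if $X>c_j$, which has probability at most $\mathbb P(X\ge b-5)+\eta$.

A near value $X\le c_j+1$ satisfies $X\le a+5$. Indeed, either $X\le a+3$, or $X\ge b-3$. The latter forces $c_j-a=b-c_j\le4$. By (7), $\mathbb P(X\le a+5)\ge1/(4H^2)$.

Edge $j$ is thus used with probability at most $4H^2\mathsf s(a,b)+\eta$. By (8), it contributes at most $18H^2\omega$ to the expected error. Summing gives $\mathbb E\,\mathrm{err}(Z,o)\le18mH^2\omega$. By (3),

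$$|\mathbb EX-\mathbb EY-e(o)|\le72mH^4\omega.$$

**Step 3: the rank.** The rank is translation invariant. Add a constant to all second coordinates so that $\mathbb EY=v$. Then $|e(o)|\le72mH^4\omega\le1$. We distinguish two cases.

- If $|x_o-v|\le5$, set $a=b=v$.
- Otherwise (7) shows that there are anchors on both sides of $v$. Let $a<v<b$ be the neighboring anchor values.

In both cases, $x_o\in[a-5,b+5]$, and (7) gives $\mathsf s(a,b)\ge1/(4H^2)$.

Call an anchor $w$ *relevant* if the segment joining $x_w$ and $y_w$ meets $[a-7,b+7]$. Since $|e(o)|\le1$, (8) applies to $o$ and every relevant $w$. With (3), it gives

$$|x_w-y_w|\le|e(o)|+64H^4\omega\le\theta.$$

For every other anchor, $x_w$ and $y_w$ lie on the same side of $[a-7,b+7]$, so its two clipped terms agree. The sums in (2) therefore differ by at most $m\theta$.

In the first case, $o$ is within $6$ of $v$ in both coordinates, so the second term of (2) vanishes in both ranks. In the second case, the anchors at $a$ and $b$ are relevant, and no anchor crosses $v$. Each of $d^\pm$ then changes by at most $\theta$. The ranks differ by at most $2m\theta$. ∎

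## A.6. Proof of the Regret Bound

Let $G$ be the supremum in Theorem 4.1. Fix $t\ge2$ and condition on the history. Then $\mathbb EX^t=V_1^{Q^t}(s_1)$ and $\mathbb EY^t=J(\pi^t)$. Since $f^\star\in\mathcal C_t$, line 2 gives

$$\mathrm{rk}(J^\star;y)\le\mathrm{rk}(\mathbb EX^t;x).$$

Apply Lemma A.8 with $\eta=\eta_t$, exchanging the coordinates if $Y_{Q^t}$ has the smaller gap cost. We obtain

$$\mathrm{rk}(J^\star;y)-\mathrm{rk}(J(\pi^t);y)\lesssim m^2H^4\eta_tG.$$

An optimization error of $1/T$ is absorbed because $\eta_tG\ge1/(2T)$.

If $\eta_t\le1/H$, the bound on the miss probability gives $J(\pi^t)\in[\min_uy_u-4,\max_uy_u+4]$. Lemma A.4 then yields

$$\min\{1,J^\star-J(\pi^t)\}\lesssim m^2H^6\eta_tG.$$

If $\eta_t>1/H$, the same inequality holds because $G\ge1/2$. Each round has regret at most $H$, so Lemma A.7 gives

$$\mathrm{Regret}_T\lesssim H+H^7m^5\beta^2G\lesssim(H^6D\beta)^7G.\qquad∎$$

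## A.7. Proof of the Lower Bound

**Proof of Theorem 4.2.** Choose a gap that attains at least half of $\mathrm{Gap}_T^{-5}(X)$. Mark an outcome *low* if $X\le c$, *high* if $X\ge c'$, and *interior* otherwise. If $c=c'$, split any atom there with a fair coin. The low and high events each have probability at least $\mathsf w/2$.

**Construction.** The only decision is the first action, $+$ or $-$. Action $-$ draws $X$ and its mark from the original law. Action $+$ uses the law obtained by moving mass $\Delta=\mathsf w/(4H)$ proportionally from the low event to the high event. This raises the mean by some $s\in[0,1/4]$.

The state records the action, $X$ and the mark. For $\sigma\in\{\pm1\}$, the MDP $M_\sigma$ pays the total return

$$X-s\,\mathbf 1\{\text{action }+\}+\sigma\theta\,\mathbf 1\{\text{high}\},\qquad\theta=\tfrac12\min\{1,(KnI_{-5})^{-1/2}\},$$

in equal parts over steps $2,\dots,H$. The rewards lie in $[0,1]$, and the returns are unit perturbations of $X$. Action $\sigma$ is better by $\theta\Delta$.

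Let $\mathcal Q$ contain the two optimal value functions, and let $\widetilde{\mathcal Q}=P^\star\mathcal Q$. Then $N\le4$ and $|\mathcal E|\le16$. Each member of $\mathcal E$ contributes $O(\log(eT))$ to $D$, since its squared increments are at most $16H^4$.

**Information.** Consider the first $\lfloor n/16\rfloor$ rounds. Replace every label involving an interior outcome by a fair coin. This changes each transcript law by at most $1/16$ in total variation.

The two modified experiments differ only on comparisons between a low and a high outcome. If the current outcome is $X$, the return difference in such a comparison has modulus at least $\max\{X-c,c'-X\}-1$, whichever comparator is chosen. This difference changes by $2\theta$ between the two MDPs.

By tightness, each round contributes at most $8K\theta^2I_{-5}$ to the KL divergence. The total is at most $1/8$. By Pinsker's inequality, the original transcript laws are within $3/8$ in total variation.

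Averaged over $\sigma$, each of the first $\lfloor n/16\rfloor+1$ actions is therefore wrong with probability at least $1/4$. The average regret is at least

$$\frac{n\theta\Delta}{64}\gtrsim\frac{\mathsf w}{H}\min\{n,\sqrt{n/I_{-5}}\}.\qquad∎$$

**Proof of Corollary 4.3.** Let $X'$ be a unit perturbation of $X$. Consider a gap of $X'$ with parameters $q',\mathsf w',I'_r$. Apply Lemma A.3 to $X$ and this interval, with $s=1$. The resulting gap has

$$q\le2q',\qquad\mathsf w\ge\mathsf w'/4,\qquad I_{r+2}\le2I'_r.$$

Hence $\mathrm{Gap}_T^r(X')\le8\,\mathrm{Gap}_T^{r+2}(X)$. Under BT, the offsets change only constants. Theorem 4.1 with $\delta=1/(2T)$ and Theorem 4.2 now give the claim. ∎

## A.8. Proof of Proposition 4.4

**(a)** Fix a gap with positive stake and midpoint $\bar c$. On one side of $\bar c$, a unimodal density is nonincreasing away from $\bar c$. That side has mass at least $\mathsf w$ and length at most $H$, so

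$$\mathbb P(|Y-\bar c|<1)\ge\mathsf w/H.$$

This inequality also holds when $Y$ is constant.

If $c'-c\ge2$, then $q\ge\mathsf w/H$, and the gap costs at most $\min\{T,H\}$. Otherwise $I_{21}\ge\varphi(23)^2\mathsf w/H$, and it costs $O(\sqrt{HT})$.

**(b)** For a gap, put $x=\max\{c'-y,y-c\}$. Then $\mathsf w\le A\varphi(x)^{2\lambda}$ and $I_{21}\ge\frac12\varphi(x+C)^2$, where $C$ depends only on $A$ and $\lambda$.

If $\varphi(x)^2\le1/T$, the gap costs at most $AT^{1-\lambda}$. Otherwise $\varphi(x+C)\ge\varphi(x)T^{-o(1)}$ for both links. The gap then costs at most

$$T^{1/2+o(1)}\varphi(x)^{2\lambda-1}\le T^{\max\{1/2,1-\lambda\}+o(1)}.$$

For the lower bound, let $T$ be large and choose $x$ with $\varphi(x)^2=1/T$. Put mass $\frac12\varphi(x+1)^{2\lambda}$ at $1+x$ and the remaining mass at $1$. Every unit perturbation of this law obeys the tail bound with $y=1$. The gap between the atoms costs $T^{1-\lambda-o(1)}$, and the median gap costs at least $\sqrt T/2$. Apply Theorem 4.2. ∎

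# B. Unit-Span and Linear MDPs

The use of cosines inside a shrinking barrier comes from the study of branching processes with absorption (Fang & Zeitouni, 2010; Berestycki et al., 2014). We adapt it to arbitrary bounded martingales and general $\Phi$.

## B.1. Proof of Theorem 4.5(a)

**Lemma B.1.** *Let $M_1,\dots,M_{H+1}=X$ be a martingale whose increments have modulus at most $1$ and conditional variance at most $1/4$. Put $\mathsf p(c)=\mathbb P(\exists h:|M_h-c|\le1)$. For $g\ge2$ and $r\ge0$,*

$$\mathbb P(|X-c|<g)\ge\tfrac13e^{-4H/g^2}\,\mathsf p(c),\tag{9}$$

$$\mathbb E\,e^{-\Phi(|X-c|+r)}\ge\frac{e^{-\Phi(L_H+5+r)}}{L_H+5}\,\mathsf p(c).\tag{10}$$

*Proof.* Take $c=0$ and put $z=\pi^2/32$. For $\varrho\ge1$, let $k=\pi/(2\varrho)$ and define

$$\vartheta(x)=\frac{\cos kx}{k}\mathbf 1\{|x|\le\varrho\},\qquad\chi_\varrho(x)=\begin{cases}1+\vartheta(x),&|x|\le\varrho,\\(1+\varrho-|x|)_+,&|x|>\varrho.\end{cases}$$

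The function $\vartheta$ is 1-Lipschitz and at most $(\varrho-|x|)_+$. Hence $\vartheta(x')\le\chi_\varrho(x)$ whenever $|x'-x|\le1$.

Suppose a continuous $F$ satisfies $F''\ge-k^2\vartheta$ in the sense of distributions. Then $x'\mapsto F(x')+\frac12k^2\chi_\varrho(x)(x'-x)^2$ is convex on $[x-1,x+1]$. For any martingale increment $\xi$, Jensen's inequality gives

$$\mathbb EF(x+\xi)\ge F(x)-z\varrho^{-2}\chi_\varrho(x).\tag{11}$$

**Proof of (9).** Take $\varrho=g-1\ge g/2$ and $F=\chi_\varrho$. Since $1-z/\varrho^2\ge e^{-1/\varrho^2}$, the process $e^{(h-1)/\varrho^2}\chi_\varrho(M_h)$ is a nonnegative submartingale.

On $[-1,1]$ we have $\chi_\varrho\ge1/k$. Everywhere, $\chi_\varrho(x)\le(1+1/k)\mathbf 1\{|x|<g\}$. Doob's maximal inequality and $1+k\le3$ give (9).

**Proof of (10).** Put $\bar x=L_H+5$, and for $x\ge0$ define

$$\upsilon(x)=e^{-\Phi(x+r)},\qquad\Upsilon(x)=\int_{\min\{x,\bar x\}}^{\bar x}\upsilon(s)\,ds.$$

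The function $\Upsilon$ is convex and nonincreasing, and $\Upsilon\le\bar x\upsilon$. For $3\le\varrho\le L_H+3$, set

$$F_\varrho(x)=\begin{cases}\Upsilon(\varrho+1)+\upsilon(\varrho+1)\chi_\varrho(x),&|x|\le\varrho+1,\\\Upsilon(|x|),&|x|>\varrho+1.\end{cases}$$

Values and slopes match at $|x|=\varrho+1$, so (11) applies to $F_\varrho/\upsilon(\varrho+1)$. On the inner interval, $\chi_\varrho(x)\le\varrho+1-|x|$. Convexity of $\Upsilon$ thus gives $F_\varrho(x)\le\Upsilon(|x|)$.

We next vary $\varrho$. For $|x|<\varrho$, with $\alpha=k|x|$,

$$\partial_\varrho\chi_\varrho(x)=\tfrac2\pi(\cos\alpha+\alpha\sin\alpha)\in[0,1].$$

Elsewhere this derivative is $0$ or $1$. Consequently, $\partial_\varrho F_\varrho(x)\le\upsilon'(\varrho+1)\chi_\varrho(x)$ for almost every $\varrho$. Since $\upsilon'\le0$ and $\chi_\varrho$ is nondecreasing in $\varrho$,

$$F_{\varrho'}\le F_\varrho-\big(\upsilon(\varrho+1)-\upsilon(\varrho'+1)\big)\chi_\varrho\qquad(\varrho'\ge\varrho).$$

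Combining this with (11), we obtain $\mathbb EF_\varrho(x+\xi)\ge F_{\varrho'}(x)$ whenever

$$1-\frac{\upsilon(\varrho'+1)}{\upsilon(\varrho+1)}\ge\frac z{\varrho^2}.\tag{12}$$

Define $b_h$ by $\int_0^{b_h}x^2\,d\Phi=z(H+1-h)$, and put $\varrho_h=b_h+3$. Thus $b_1=L_H$. With $s=b_h-b_{h+1}$, the assumptions on $\Phi$ give

$$z\ge\int_0^sx^2\,d\Phi\ge(s^3-1)/3.$$

Hence $s\le2$ and $b_h^2+z\le\varrho_{h+1}^2$. By convexity,

$$\log\frac{\upsilon(\varrho_{h+1}+1)}{\upsilon(\varrho_h+1)}\ge\Phi(b_h)-\Phi(b_{h+1})\ge\frac z{b_h^2}.$$

The inequality $1-e^{-x}\ge x/(1+x)$ now proves (12) for $\varrho=\varrho_{h+1}$ and $\varrho'=\varrho_h$.

Therefore $F_{\varrho_h}(M_h)$ is a nonnegative submartingale. Whenever $|M_h|\le1$, it is at least $\Upsilon(\bar x-1)\ge\upsilon(\bar x)$. Its final value is at most $\bar x\upsilon(|X|)$. Doob's inequality gives (10). ∎

By (1), Lemma B.1 applies to $X_Q$ whenever $Q$ has unit span. Fix a gap with midpoint $\bar c$. The martingale starts at a constant, so it must pass $\bar c$ to reach one of the two sides of the gap. Thus $\mathsf w\le\mathsf p(\bar c)$.

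If $c'-c\ge2g$, then (9) bounds the cost of the gap by $3e^{4H/g^2}$. Otherwise $\max\{X_Q-c,c'-X_Q\}\le|X_Q-\bar c|+g$. Then (10), with $r=g+21$, bounds the cost by

$$\sqrt{(L_H+5)T}\ e^{\Phi(L_H+g+26)/2}.$$

Since $L_H^3\le1+H$, Theorem 4.1 gives part (a). ∎

## B.2. Proof of Theorem 4.5(b) and (c)

**Construction.** Put $\ell=\frac12-\frac1H$, $n=H-2$ and $z'=\pi^2\ell^2/8$. Define $A_0>\dots>A_n=2$ by

$$\int_2^{A_j}x^2\,d\Phi=z'(n-j).$$

Then

$$A_j-A_{j+1}\le\Phi(A_j)-\Phi(A_{j+1})\le z'/A_{j+1}^2\le\tfrac12.\tag{13}$$

We have $z'n\ge\frac{\pi^2}{32}(H-6)$ and $\int_0^2x^2\,d\Phi\ge7/3>6\pi^2/32$. Hence $A_0\ge L_H$. Also $A_0^3\le8+H$, so $A_0\le H$.

The first action chooses $x_0=\ell$ or $x_0=-\ell$, and there are no further decisions. If $|x_j|<A_j-2$, the walk takes a fair step of size $\pm\ell$. Otherwise it stays in place forever.

The state at step $j+2$ records $x_j$ and the displacement $x_j-x_{j-1}$. The displacement is zero at steps 1 and 2. Each reward equals $1/2$ plus the displacement. In the MDP $M_\sigma$, with $\sigma\in\{\pm1\}$, the last reward also includes $\sigma\theta\mathbf 1\{x_n>0\}$. Here $\theta\le1/H$ is chosen below.

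All rewards lie in $[0,1]$. Future displacements have mean zero, so each optimal value function has span at most $2\ell+\theta\le1$. The return is

$$H/2+x_n-x_0+\sigma\theta\mathbf 1\{x_n>0\}.$$

**Value difference.** By symmetry, the two actions differ in value by $\sigma\theta\Delta$, where

$$\Delta=\mathbb P_\ell(x_n>0)-\mathbb P_\ell(x_n<0).$$

Reflection at the first visit to $0$ shows that $\Delta=\mathbb P_\ell(\text{the walk never visits }0)$. It also gives

$$\ell=\mathbb E_\ell\big[x_n\mathbf 1\{\text{no visit to }0\}\big]\le A_0\Delta.$$

Thus $\Delta\ge\ell/H$.

**Distance from the origin.** Let $\varsigma\le n$ be the first $j$ with $|x_j|\ge A_j-2$, and let $k_j=\pi/(2A_j)$. By (13), $|x_j|\le A_j-1$ for all $j\le\varsigma$. Hence $\cos(k_jx_j)\ge1/A_0$ for these $j$.

Consider

$$N_j=e^{-\Phi(A_j-7)}\cos(k_jx_j),$$

where $\Phi(x)=\Phi(0)$ for $x<0$. For $j<\varsigma$,

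$$\mathbb E[\cos(k_{j+1}x_{j+1})\mid x_j]=\cos(k_{j+1}\ell)\cos(k_{j+1}x_j)\le e^{-z'/A_{j+1}^2}\cos(k_jx_j).$$

Convexity and (13) give $\Phi(A_j-7)-\Phi(A_{j+1}-7)\le z'/A_{j+1}^2$. So $N_{j\wedge\varsigma}$ is a supermartingale. Under either action,

$$\mathbb Ee^{-\Phi(|x_n|-5)}\le\mathbb Ee^{-\Phi(A_\varsigma-7)}\le A_0\,\mathbb EN_\varsigma\le He^{-\Phi(L_H-7)}=:\iota.\tag{14}$$

**Information.** A label's law depends on $\sigma$ only if exactly one of the two terminal positions $x,x'$ is positive. The return difference then has modulus at least $|x|+|x'|-1$. By tightness, the label contributes at most

$$4K\theta^2e^{-\Phi(|x|+|x'|-5)}\tag{15}$$

to the KL divergence.

For an arbitrary comparator, drop $|x'|$ and apply (14) to the current trajectory. The total divergence is at most $4K\theta^2\iota T$. Choose $\theta=\min\{1/H,(8K\iota T)^{-1/2}\}$. Pinsker's inequality bounds the total variation by $1/2$. The regret averaged over $\sigma$ is then at least $\theta\Delta T/4$, which proves (b).

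For consecutive comparisons, convexity gives

$$\Phi(|x|+|x'|-5)\ge\Phi(|x|-5)+\Phi(|x'|-5)-\Phi(0).$$

Apply (14) conditionally, first to $\tau^t$ and then to $\tau^{t-1}$. The expectation of (15) is at most $4K\theta^2e^{\Phi(0)}\iota^2$. Repeating the argument with $e^{\Phi(0)}\iota^2$ in place of $\iota$ proves (c). ∎

## B.3. Linear MDPs and Their Complexity

Consider a linear MDP (Jin et al., 2020) with $r_h=\langle\phi,\theta_h\rangle$ and $P_h=\langle\phi,\mu_h\rangle$. Assume $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ whenever $|V|\le1$.

Let both classes consist of the linear functions with values in $[0,H]$ and parameter norm at most $2H\sqrt d$ at each step. Assumption 2.3 holds, and the volume bound for Euclidean covers gives $\log N\lesssim dH\log(2dHT)$.

Every $e\in\mathcal E$ is linear in the concatenated feature vector in $\mathbb R^{dH}$, with squared parameter norm at most $64dH^3$. Let $v_k$ be the difference between the concatenated features of $\tau_k$ and $\tau_{k-1}$, and put

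$$\Sigma_k=\frac H{64d}\,\mathrm{Id}+\sum_{i\le k}v_iv_i^\top.$$

The $k$-th term in Definition 2.4 is at most $\min\{16,\|v_k\|^2_{\Sigma_{k-1}^{-1}}\}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that

$$\sum_{k\le2T}\min\{1,\|v_k\|^2_{\Sigma_{k-1}^{-1}}\}\le2\log\frac{\det\Sigma_{2T}}{\det\Sigma_0}.$$

Since $\|v_k\|^2\le4H$, we conclude that $D\lesssim dH\log(2dHT)$. ∎
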